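# A Short Proof of Asymptotic Optimality for Exact Minibatch Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cooper and De Sa showed that their sampler TunaMH is asymptotically optimal among stateless exact minibatch Metropolis-Hastings (MH) methods. Their result has two halves: TunaMH keeps a fixed fraction of the spectral gap of standard MH, and any method with such a guarantee needs a batch size of the same order. We give short, elementary proofs of both halves. Each computes the Hellinger affinity between what the sampler observes on a move and on the reverse move. For TunaMH the affinity has a closed form, and one application of Cauchy-Schwarz gives a spectral gap bound that improves on the original and on the later bound of Yuan and Wang. For the lower bound, a one-line identity replaces the coupling of two chains over many steps. It gives the explicit constant $1/16$, for every transition of one fixed instance.

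## 1 Introduction

A Bayesian posterior on $N$ conditionally independent observations has the form
$$\pi(\theta)\propto\exp\Big(-\sum_{i=1}^N U_i(\theta)\Big),$$
with one energy function $U_i$ for each observation. Metropolis-Hastings samples from $\pi$ by drawing $\theta'\sim q(\cdot|\theta)$ and moving there with probability
$$\min\Big(1,\frac{\pi(\theta')q(\theta|\theta')}{\pi(\theta)q(\theta'|\theta)}\Big).$$
Evaluating this probability takes a pass over the data. A *minibatch* method decides from a subsample, and it is *exact* if $\pi$ remains stationary.

Zhang, Cooper and De Sa [1] determined how large the subsample has to be. Suppose that a move changes each $U_i$ by at most $c_iM$, and let $C=\sum_i c_i$. Their method, TunaMH, reads $O(C^2M^2+CM)$ energy differences on average and loses only a constant factor in the spectral gap [1, Theorem 2]. Conversely, any stateless exact method with such a guarantee must read $\Omega(C^2M^2+CM)$ of them on some instance [1, Theorem 3]. The two proofs use unrelated techniques, and each takes several pages. Yuan and Wang [2] later found a shorter argument for a variant of the first theorem. We know of no other proof of the second.

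This paper derives both theorems from one observation. A sampler can accept often if its observations on the moves $\theta\to\theta'$ and $\theta'\to\theta$ have similar laws. An exact sampler, however, must tell these laws apart well enough to accept the two moves in the right ratio. Our contributions are as follows:

- We prove the spectral gap theorem, with a better factor, from a Poisson sum and Cauchy-Schwarz (Section 3).
- We prove the batch size lower bound by examining a single accept/reject decision (Section 4).

The complete proofs are in Appendices A and B. They use no result from [1] or [2].

## 2 Preliminaries and Prior Proofs

We work in the model of [1], starting with its assumption on the energies.

**Assumption 1.** There are constants $c_1,\dots,c_N>0$ with sum $C$, and a symmetric function $M\ge0$, such that $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$ for all $i,\theta,\theta'$.

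A *stateless minibatch MH method* draws $\theta'\sim q(\cdot|\theta)$ and calls a randomized subroutine, which halts almost surely and outputs "accept" or "reject". The subroutine receives $N$, the $c_i$, $C$, the number $M(\theta,\theta')$ and the ratio $q(\theta|\theta')/q(\theta'|\theta)$. It may also query, adaptively, the energy differences
$$\Delta_i=U_i(\theta)-U_i(\theta').$$
It has no other input and no memory of earlier calls. The *batch size* $B$ is the number of queries. The method is *exact* if $\pi$ is stationary whenever Assumption 1 holds. This is the class described by Algorithm 1 of [1].

**Definition 1.** The *spectral gap* of a $\pi$-reversible transition operator $T$ is
$$\inf_{g:\ \operatorname{Var}_\pi g=1}\ \frac12\iint\big(g(\theta)-g(\theta')\big)^2\,\pi(\theta)T(\theta,\theta')\,d\theta\,d\theta'. \tag{1}$$

This is the usual variational form of $1-\lambda_2$. On two states it is the sum of the two crossing probabilities.

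### 2.1 The Hellinger Affinity

The *affinity* of two discrete laws $P$ and $P'$ is $\sum_s\sqrt{P(s)P'(s)}$. Both of our uses of it have classical roots. Its comparison with the overlap $\sum_s\min(P(s),P'(s))$ is Le Cam's inequality (see [3, Section 2.4]), whose one-line proof we repeat. Bounding the expected sample size of a sequential test under a third law, lying between the two hypotheses, goes back to Hoeffding [4, 5].

### 2.2 Existing Proofs

**The original spectral gap proof** [1] changes measure to auxiliary Poisson variables and applies Jensen's inequality twice. It replaces a maximum by a $p$-norm, Taylor-expands the exponent of a moment generating function, and optimizes over $p$. We retain only the final comparison through (1).

**The auxiliary variable proof** of Yuan and Wang [2] recognizes a likelihood ratio inside the TunaMH acceptance ratio; see also [6]. Following Wang's analysis of the exchange algorithm [7], it bounds the ratio of spectral gaps below by the overlap of the forward and reverse minibatch laws. We take both steps from that work. Yuan and Wang then pass to the Kullback-Leibler divergence through the inequality $1-\mathrm{TV}\ge e^{-1/e}e^{-\mathrm{KL}}$. They obtain the factor $e^{-1/e-1/(2\chi)}$, where $\chi$ is the hyperparameter of TunaMH. This stays below $0.7$, while the factor in [1] tends to $1$, so a further argument (such as Pinsker's inequality) is needed to recover the original theorem for large $\chi$. The affinity covers every $\chi$ at once, with no entropy inequality.

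**The original lower bound proof** [1] diagonalizes two chains on two states, runs them for order $1/\kappa$ steps, and couples the runs. Here $\kappa$ is the guaranteed ratio of spectral gaps. The proof then uses Markov's inequality, a binomial limit of hypergeometric laws, and an external total variation estimate for binomials. Its quadratic bound is an average over the steps and over a shuffle of the data. We keep its two-state targets and its argument for the linear term, and replace the rest.

## 3 TunaMH: Exactness and Spectral Gap

Fix $\chi>0$. For a proposed move, write $M=M(\theta,\theta')$ and
$$\lambda_i^{\pm}=\chi c_iCM^2+\tfrac12\,(c_iM\pm\Delta_i).$$
Assumption 1 gives
$$\chi c_iCM^2\ \le\ \lambda_i^\pm\ \le\ \chi c_iCM^2+c_iM. \tag{2}$$

> **Algorithm 1: one step of TunaMH [1]**
>
> 1. Draw $\theta'\sim q(\cdot|\theta)$ and $B\sim\mathrm{Poisson}(\chi C^2M^2+CM)$.
> 2. Draw $B$ independent indices, choosing $i$ with probability $c_i/C$.
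> 3. Keep each draw of $i$ with probability $\lambda_i^-/(\chi c_iCM^2+c_iM)$. Let $s_i$ be the number of copies of $i$ that are kept.
> 4. Accept with probability $\min(1,r)$, where
> $$r=\frac{q(\theta|\theta')}{q(\theta'|\theta)}\prod_{i:\,s_i>0}\Big(\frac{\lambda_i^+}{\lambda_i^-}\Big)^{s_i}.$$

In [1], the factor $\lambda_i^+/\lambda_i^-$ appears in the equivalent form $\exp\big(2\operatorname{artanh}\frac{\Delta_i}{c_iM(1+2\chi CM)}\big)$. We orient the proposal ratio as in the proof in [1]; the pseudocode there prints its reciprocal.

**Theorem 1.** *Under Assumption 1, TunaMH is reversible with respect to $\pi$. Its spectral gap $\bar\gamma$ and the spectral gap $\gamma$ of standard MH with the same target and proposal satisfy*
$$\bar\gamma\ \ge\ \Big(1-\sqrt{1-e^{-1/(4\chi)}}\Big)\gamma\ \ge\ \exp\Big(-\frac1{4\chi}-\frac1{2\sqrt\chi}\Big)\gamma .$$

The proof is in Appendix A. Reversing the move exchanges $\lambda^-$ and $\lambda^+$, so the forward and reverse minibatches are Poisson vectors with nearby means. The term $\chi c_iCM^2$ keeps their affinity above $e^{-1/(8\chi)}$, whatever the data.

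Theorem 1 implies Theorem 2 of [1], whose factor is $\exp\big(-1/\chi-2\sqrt{(\log2)/\chi}\big)$. Since $\frac1{2\sqrt\chi}\le\frac1{4\chi}+\frac14$, our factor is also at least $e^{-1/4-1/(2\chi)}$, which exceeds that of [2].

Solving for $\chi$ shows that a ratio $\bar\gamma/\gamma\ge\kappa\in(0,1)$ is guaranteed with
$$\mathbf E[B]=\frac{C^2M^2}{4\log\frac1{\kappa(2-\kappa)}}+CM. \tag{3}$$

## 4 Optimality of the Batch Size

We next show that no stateless exact method improves on the dependence of (3) on $C$ and $M$. As in [1], the hard target lives on two states of $\Theta$. The other states have no mass, are never proposed, and are discarded.

**Theorem 2.** *Let $\kappa\in(0,1)$. Suppose that a stateless exact minibatch MH method always has spectral gap at least $\kappa$ times that of standard MH. Then for every $\Theta$ with $|\Theta|\ge2$, every $C>0$ and every $M$, there are a target $\pi$ satisfying Assumption 1 and a proposal $q$ such that deciding any proposed transition $\theta\to\theta'$ requires*
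$$\mathbf E[B]\ \ge\ \frac{\kappa}{16}\Big(C^2M^2(\theta,\theta')+CM(\theta,\theta')\Big).$$

This is Theorem 3 of [1], with its unspecified constant $\zeta$ equal to $1/16$. The dataset is fixed, and the expectation is over the randomness of the subroutine alone.

The proof (Appendix B) takes the energy differences to be proportional to independent signs of mean $t$. Any record $\tau$ of queries that reveals $k$ of the signs satisfies
$$P_\varepsilon(\tau)\,P_{-\varepsilon}(\tau)=(1-\varepsilon^2)^k\,P_0(\tau)^2,$$
however the queries were chosen. A method that is cheap at $t=0$ therefore behaves almost identically at $t=\varepsilon$ and $t=-\varepsilon$. Exactness forces its acceptance probabilities there to differ by a factor close to $e^{CM\varepsilon}$, and this gives the quadratic term on average over the data. A short variance estimate then finds one dataset on which a move and its reverse are both expensive.

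## 5 Conclusion and Future Work

Both halves of the optimality theorem for TunaMH follow from the affinity between a move and its reverse. Two questions are not settled by our argument. The bound (3) diverges as $\kappa\to1$ and that of Theorem 2 does not, so they do not determine the optimal dependence on $\kappa$. Also, like [1], we take $N$ very large in the lower bound, and we have not tried to find the smallest hard dataset.

## Broader Impact

This work analyzes an existing sampler. Its practical consequence is that a given convergence guarantee for TunaMH can be certified with a smaller batch.

## References

[1] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020. arXiv:2006.11677.

[2] W. Yuan and G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242, version of June 2026.

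[3] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[4] W. Hoeffding. A lower bound for the average sample number of a sequential test. *Ann. Math. Statist.* 24(1):127–130, 1953.

[5] W. Hoeffding. Lower bounds for the expected sample size and the average risk of a sequential procedure. *Ann. Math. Statist.* 31(2):352–368, 1960.

[6] E. Prado, C. Nemeth and C. Sherlock. Metropolis-Hastings with scalable subsampling. arXiv:2407.19602.

[7] G. Wang. On the theoretical properties of the exchange algorithm. arXiv:2005.09235.

[8] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005. arXiv:math/0410282.

## A Proof of Theorem 1

Fix $\theta\ne\theta'$, and put $F=\pi(\theta)q(\theta'|\theta)$ and $F'=\pi(\theta')q(\theta|\theta')$. Let $T$ and $G$ be the transition operators of TunaMH and standard MH, so that $\pi(\theta)G(\theta,\theta')=\min(F,F')$. If $M=0$, all $\Delta_i$ vanish and $T$ agrees with $G$ on this pair. So assume $M>0$.

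**Reversibility.** Let $P^\pm$ be the law of independent Poisson variables with means $\lambda_i^\pm$. By Poisson thinning, $s=(s_i)$ has law $P^-$. Since $\lambda_i^+-\lambda_i^-=\Delta_i$ and $e^{\sum_i\Delta_i}=\pi(\theta')/\pi(\theta)$,
$$\frac{P^+(s)}{P^-(s)}=\frac{\pi(\theta)}{\pi(\theta')}\prod_i\Big(\frac{\lambda_i^+}{\lambda_i^-}\Big)^{s_i},\qquad\text{so}\qquad r=\frac{F'P^+(s)}{F\,P^-(s)}.$$
Hence
$$\pi(\theta)T(\theta,\theta')=\sum_s\min\big(FP^-(s),\,F'P^+(s)\big). \tag{4}$$
Exchanging $\theta$ and $\theta'$ exchanges $F$ with $F'$ and $P^-$ with $P^+$. This leaves (4) unchanged, so $T$ is reversible.

**The spectral gap.** Let $m=\sum_s\min(P^-(s),P^+(s))$. By (4),
$$\pi(\theta)T(\theta,\theta')\ \ge\ m\min(F,F')\ =\ m\,\pi(\theta)G(\theta,\theta').$$
Set $u=1/(4\chi)$. By Assumption 1 and (2),
$$\sum_i\Big(\sqrt{\lambda_i^+}-\sqrt{\lambda_i^-}\Big)^2=\sum_i\frac{\Delta_i^2}{\big(\sqrt{\lambda_i^+}+\sqrt{\lambda_i^-}\big)^2}\le\sum_i\frac{c_i^2M^2}{4\chi c_iCM^2}=u.$$
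Poisson laws with means $\lambda$ and $\mu$ have affinity $e^{-(\lambda+\mu)/2}\sum_k(\lambda\mu)^{k/2}/k!=e^{-(\sqrt\lambda-\sqrt\mu)^2/2}$, and affinities multiply over independent coordinates. Together with Cauchy-Schwarz, this gives
$$e^{-u}\le\Big(\sum_s\sqrt{P^-P^+}\Big)^2\le\sum_s\min(P^-,P^+)\cdot\sum_s\max(P^-,P^+)=m(2-m).$$
That is, $(1-m)^2\le1-e^{-u}$, and so
$$m\ \ge\ 1-\sqrt{1-e^{-u}}\ =\ \frac{e^{-u}}{1+\sqrt{1-e^{-u}}}\ \ge\ \frac{e^{-u}}{1+\sqrt u}\ \ge\ e^{-u-\sqrt u}.$$
These bounds do not depend on $(\theta,\theta')$, so by (1) they pass to the spectral gaps. ∎

## B Proof of Theorem 2

**The instances.** Fix distinct $\theta_0,\theta_1\in\Theta$, and let $q$ always propose the other of these two states. Put $\Lambda=CM(\theta_0,\theta_1)$. We may assume $\Lambda>0$. For $x\in\{-1,0,1\}^N$, define
$$c_i=\frac CN,\qquad U_i(\theta_0)=\frac{\Lambda x_i}{N},\qquad U_i(\theta_1)=0,\qquad D(x)=\frac\Lambda N\sum_ix_i .$$
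Assumption 1 holds, and $\pi(\theta_1)/\pi(\theta_0)=e^{D(x)}$. We use only targets with $D(x)\neq0$, for which standard MH is ergodic.

On the move $\theta_0\to\theta_1$ the subroutine queries $\Lambda x/N$, and on the reverse move it queries $-\Lambda x/N$. Its other arguments depend neither on $x$ nor on the direction. Let $a(x)$ and $b(x)$ be its acceptance probability and expected batch size on the first move. On the reverse move they are then $a(-x)$ and $b(-x)$.

The hypotheses of the theorem enter only through two facts:
$$a(-x)=e^{-D(x)}a(x),\qquad\qquad a(x)\ge\kappa\ \text{ if }D(x)>0. \tag{5}$$
The first is stationarity of $\pi$. For the second, the spectral gap of the method is $a(x)+a(-x)=a(x)(1+e^{-D(x)})$, while that of standard MH is $1+e^{-D(x)}$.

Let $\omega$ denote the random seed of the subroutine, so that it is deterministic once $\omega$ is fixed. We treat the quadratic term first.

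**Lemma 1.** *There are $N$ and $x$ with $D(x)\ne0$ and $\min\big(b(x),b(-x)\big)\ge\kappa\Lambda^2/12$.*

*Proof.* Choose an integer $K\ge2$ such that, with $\varepsilon=K^{-1/2}$,
$$\frac K2\big(1-e^{-\Lambda\varepsilon/2}\big)^2>\frac{\Lambda^2}{12}. \tag{6}$$
This is possible because the left side tends to $\Lambda^2/8$ as $K\to\infty$. From now on $K$ is fixed and $N\to\infty$. Let $f_\omega(x)$ be the value of $\min(B,K)$ on input $x$ with seed $\omega$, and let $f=\mathbf E_\omega f_\omega\le b$.

Let $Z$ be a set of $o(N)$ indices with $N-|Z|$ odd, to be chosen in the last step. Under the law $P_t$, let $x_i=0$ for $i\in Z$, and let the other $x_i$ be independent signs of mean $t$. By parity, $D(x)\neq0$. Write $\mathbf E_t$ for expectation under $P_t$, and put $\alpha_\pm=\mathbf E_{\pm\varepsilon}\,a(x)$.

**Few queries make $\alpha_+$ and $\alpha_-$ close.** Fix $\omega$, and let $\tau$ be a possible record of all queries and answers up to halting. An input produces $\tau$ exactly when it agrees with those answers. If they reveal $n_+$ distinct coordinates equal to $1$ and $n_-$ equal to $-1$, then $P_t(\tau)=\big(\frac{1+t}2\big)^{n_+}\big(\frac{1-t}2\big)^{n_-}$. Since $n_++n_-\le B$, Bernoulli's inequality gives
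$$\sqrt{P_\varepsilon(\tau)P_{-\varepsilon}(\tau)}=P_0(\tau)\Big(1-\frac1K\Big)^{(n_++n_-)/2}\ge P_0(\tau)\Big(1-\frac{\min(B,K)}K\Big).$$
Now $\sqrt{\alpha_\pm}$ is the $L^2$ norm of $\sqrt{P_{\pm\varepsilon}(\tau)}$ over the accepting pairs $(\omega,\tau)$. By the triangle inequality,
$$\big(\sqrt{\alpha_+}-\sqrt{\alpha_-}\big)^2\le\mathbf E_\omega\sum_\tau\Big(\sqrt{P_\varepsilon(\tau)}-\sqrt{P_{-\varepsilon}(\tau)}\Big)^2=2-2\,\mathbf E_\omega\sum_\tau\sqrt{P_\varepsilon(\tau)P_{-\varepsilon}(\tau)}\le\frac2K\,\mathbf E_0f. \tag{7}$$

**Exactness keeps them apart.** Under $P_\varepsilon$, the variable $D(x)$ lies in $[-\Lambda,\Lambda]$ and tends to $\Lambda\varepsilon$ in probability, by the law of large numbers. So (5) gives
$$\alpha_+\ge\kappa-o(1),\qquad \alpha_-=\mathbf E_\varepsilon\,a(-x)=\mathbf E_\varepsilon\big[e^{-D(x)}a(x)\big]=e^{-\Lambda\varepsilon}\alpha_++o(1).$$
Substituting into (7), we obtain
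$$\mathbf E_0f\ \ge\ \kappa\cdot\frac K2\big(1-e^{-\Lambda\varepsilon/2}\big)^2-o(1). \tag{8}$$

**One dataset for both directions.** Inequality (8) is the required bound on average. It remains to choose $Z$ so that $f$ is nearly constant. We do so by comparing two independent runs, an idea from [8, Section 3].

Let $Q_\omega$ be the set of indices that occur among the first $K$ queries with seed $\omega$, for at least one input in $\{-1,0,1\}^N$. Then $f_\omega$ depends only on the coordinates in $Q_\omega$. Each query has three possible answers, so $|Q_\omega|\le3^K$, and the numbers $p_i=\Pr_\omega(i\in Q_\omega)$ sum to at most $3^K$. Take $Z=\{i:p_i>N^{-1/2}\}$, adding one index if parity requires it. Then $|Z|\le3^K\sqrt N+1=o(N)$.

Under $P_0$, the functions $f_\omega$ and $f_{\omega'}$ are independent unless $Q_\omega$ and $Q_{\omega'}$ share an index outside $Z$. For independent seeds $\omega,\omega'$, a union bound therefore gives
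$$\operatorname{Var}_0f=\mathbf E_{\omega,\omega'}\operatorname{Cov}_0(f_\omega,f_{\omega'})\le K^2\sum_{i\notin Z}p_i^2\le\frac{K^23^K}{\sqrt N}=o(1).$$
Since $x$ and $-x$ have the same law under $P_0$,
$$\mathbf E_0\min\big(f(x),f(-x)\big)\ \ge\ \mathbf E_0f-2\,\mathbf E_0\big|f-\mathbf E_0f\big|\ =\ \mathbf E_0f-o(1).$$
By (6) and (8), this exceeds $\kappa\Lambda^2/12$ for large $N$. As $b\ge f$, some $x$ in the support of $P_0$ satisfies the lemma. ∎

The linear term follows by the argument used for it in [1].

**Lemma 2.** *For every $N$ and $x$, we have $b(x)\ge\kappa\Lambda/(1+\Lambda)$.*

*Proof.* Whether the subroutine makes a first query depends only on $\omega$. Let $p$ be the probability that it does. When it makes none, its output does not depend on the input. Applying (5) to the all-ones vector $\mathbf 1$ gives
$$b(x)\ \ge\ p\ \ge\ a(\mathbf 1)-a(-\mathbf 1)\ \ge\ \kappa(1-e^{-\Lambda})\ \ge\ \frac{\kappa\Lambda}{1+\Lambda}.\qquad∎$$

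**Combining the lemmas.** Take the instance from Lemma 1. Its only proposed transitions are $\theta_0\to\theta_1$ and $\theta_1\to\theta_0$, with expected batch sizes $b(x)$ and $b(-x)$. If $\Lambda\ge3$, Lemma 1 bounds both below by
$$\frac{\kappa\Lambda^2}{12}\ge\frac{\kappa}{16}(\Lambda^2+\Lambda).$$
If $\Lambda\le3$, Lemma 2 bounds both below by
$$\frac{\kappa\Lambda}{1+\Lambda}=\frac{\kappa(\Lambda^2+\Lambda)}{(1+\Lambda)^2}\ge\frac{\kappa}{16}(\Lambda^2+\Lambda).$$
Since $\Lambda=CM(\theta_0,\theta_1)=CM(\theta_1,\theta_0)$, Theorem 2 follows. ∎
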